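\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{tm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\bsquare}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\GL}{\mathrm{GL}}

\begin{document}

\begin{frontmatter}

\title{Independent Component Analysis over Finite Fields and Prime Power Moduli and its Computational Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent component analysis over a finite field recovers $d$ independent sources from an unknown linear mixture. The known methods with a general guarantee take time exponential in $d$. We determine when polynomial time is possible, over every finite field and every prime power modulus, assuming that learning parity with noise (LPN) is hard. For nondegenerate sources, the answer depends on two periods. A source is identifiable if and only if its distribution is aperiodic, and it can be found in polynomial time if and only if its support is aperiodic. We also separate all identifiable mixtures in time $2^{O(d/\log d)}$. A smaller order of the exponent in any hard case would improve the Blum--Kalai--Wasserman bound for LPN. The algorithms need no hardness assumption.
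\end{abstract}

\end{frontmatter}

\section{Introduction}

We study how to recover independent random variables $S_1,\dots,S_d$ (sources) from independent samples of
\begin{equation}\label{model}
X=AS\ ,
\end{equation}
where the invertible matrix $A$ and the distributions of the sources are unknown. Let $w_1,\dots,w_d$ be the rows of $A^{-1}$, so that $S_i=w_i\cdot X$. We say that the model is {\it separated} when these rows have been found up to their order and invertible scalar factors. This is independent component analysis (ICA). Over the real numbers, it can be done in polynomial time under conditions on the fourth moments~\cite{FJK}.

Here the arithmetic is that of a fixed ring $R$ with $m$ elements, which is either a finite field or $\Z_m=\Z/m\Z$ with $m$ a prime power. For example, if $m=2$, each observed bit is the exclusive-or of an unknown set of hidden bits. Yeredor introduced this problem in 2007~\cite{Y07}. Its identifiability over fields is well studied~\cite{Y11,GGYT}, but the algorithms that are guaranteed to work for a general $A$ examine all $m^d$ linear forms. To our knowledge, it has remained open whether exponential time is needed, and for which sources polynomial time is possible.

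The answer is sensitive to the sources. Suppose that $R=\Z_4$ and that all of them have the same distribution. For the probabilities $(0.3,0.2,0.3,0.2)$, separation is impossible. For $(0.4,0.3,0.3,0)$, it takes polynomial time. For $(0.4,0.3,0.2,0.1)$, it is possible from $O(d)$ samples, but it is at least as hard as learning parity with noise (LPN).

In this paper, we
\begin{enumerate}
\item give a polynomial time algorithm that finds every source whose support is aperiodic, and prove that finding any other source is LPN-hard (Theorems~\ref{easy} and~\ref{hard});
\item separate every identifiable model in time $2^{O(d/\log d)}$, or in time $2^{O(d/\log\log d)}$ from $d^2$ samples (Theorem~\ref{subexp}); and
\item prove that over a field, ICA with identically distributed sources is polynomially equivalent to LPN (Theorem~\ref{equiv}).
\end{enumerate}
The theorems assume that the sources are nondegenerate. For identically distributed sources we remove this assumption and classify all distributions (Corollaries~\ref{cormod} and~\ref{corfield}).

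Section 2 reviews earlier work and the techniques that we borrow. Section 3 states the theorems and illustrates them. Section 4 presents the polynomial time algorithm, and Section 5 applies the results to causal discovery. The remaining proofs are in the appendices.

\section{Related Works and Discussion}

Yeredor~\cite{Y07,Y11} proved that over a prime field, nonconstant sources are identifiable when none of them is uniform. Gutch et al.~\cite{GGYT} treated general finite fields. Our Lemma~\ref{ident} is a version of these results for a single source that also covers $\Z_m$. Yeredor's AMERICA algorithm computes the entropy of every linear form and greedily selects a basis. The GLICA algorithm of Painsky et al.~\cite{PRF} has the same outline and takes time $O(d2^d)$ for $m=2$. Other methods, such as MEXICO~\cite{Y11}, cobICA~\cite{Silva} and the block version of GLICA~\cite{PRF}, have no recovery guarantee for a general mixing matrix. We keep the greedy selection, and apply it to a much shorter list of forms.

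Kearns et al.~\cite{Kearns} showed that evaluating probabilities under an unknown distribution generated by parity gates is LPN-hard. Indeed, an LPN sample has the form (\ref{model}) with all sources but one uniform. However, such a model is not identifiable, and the ICA literature excludes it. Theorem~\ref{hard} applies to any prescribed nondegenerate sources. Its proof replaces a uniform vector by a random preimage under a linear map. This device was used for learning with errors by Boneh et al.~\cite{BLMR}, and for sparse equations by Bangachev et al.~\cite{BBTV}.

When the noise omits some values, a single unknown linear form can be found by linearization, as shown by Friedl et al.~\cite{Friedl} and Arora and Ge~\cite{AG}. Ivanyos~\cite{Ivanyos} extended the former method to prime power moduli. In ICA, there are $d$ unknown forms, their sparse combinations may omit values as well, and the data are far from uniform. Linearization then returns a large space of polynomials in which all the sources are entangled. Our main step, Lemma~\ref{isolate}, shows that invariance under a small random subgroup leaves the constraint of just one source. Isolation by random linear conditions goes back to Valiant and Vazirani~\cite{VV}. Feldman et al.~\cite{FGKP} and Beretta~\cite{Beretta} used it in reductions to LPN, and the proof of Theorem~\ref{equiv} follows their approach.

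Blum, Kalai and Wasserman~\cite{BKW} solved LPN in dimension $k$ in time $2^{O(k/\log k)}$, and Lyubashevsky~\cite{Lyu} reduced the number of samples by resampling. Theorem~\ref{subexp} adapts both methods.

The period of the support of the noise appears in the analysis of reversibility of modular additive noise models by Suzuki et al.~\cite{Suzuki}. They also obtain differences of a regression function by aligning rows of a table that are cyclic shifts of each other. We use such an alignment in Section 4.1.

\section{Analysis on Identifiability and Complexity}

We fix $R$, and let $p$ be the prime dividing $m$. Constants may depend on $R$. The nonunits of $R$ form an ideal. The quotient by this ideal is a field $F$ with $q$ elements, and a bar denotes reduction to $F$. Let $z=m/p$ if $R=\Z_m$, and $z=1$ if $R$ is a field. Then $J=zR$ is contained in every nonzero ideal, and $\bar c\mapsto zc$ is an additive bijection from $F$ to $J$.

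A subset of $R$, or a distribution on $R$, is {\it periodic} if it is invariant under translation by $J$, and {\it aperiodic} otherwise. In $\Z_m$, this is the usual notion of having a period smaller than $m$. In a field, the only periodic distribution is the uniform one, and the only periodic nonempty set is $R$.

Let $\mu_i$ be the distribution of $S_i$ and $\Sigma_i$ its support. Except in the corollaries of this section, we assume that each source is {\it nondegenerate}, i.e., the differences of elements of $\Sigma_i$ generate the additive group of $R$. For $R=\Z_m$, this says that $S_i$ is not constant modulo $p$. We assume $d\ge2$, and let $\gamma>0$ be a lower bound on the nonzero probabilities $\mu_i(x)$.

Let $\psi$ be an additive character of $R$ that is nontrivial on $J$. The characters of $R^d$ are $x\mapsto\psi(u\cdot x)$ with $u\in R^d$. We put
\[
\hat\mu_i(c)=\Ex\,\psi(cS_i),\qquad \varphi_Y(u)=\Ex\,\psi(u\cdot Y),\qquad \rho_i=\max_{c\ {\rm unit}}|\hat\mu_i(c)| ,
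\]
and $\varphi=\varphi_X$. The character $x\mapsto\psi(cx)$ is nontrivial on $J$ exactly when $c$ is a unit. Hence $\mu_i$ is aperiodic if and only if $\rho_i>0$. With $\beta=\gamma^2/m^2$, we have
\begin{equation}\label{prod}
\varphi\Big(\sum_i c_iw_i\Big)=\prod_i\hat\mu_i(c_i),\qquad |\hat\mu_i(c)|\le1-\beta\quad(c\ne0).
\end{equation}
The inequality holds because $\psi(ca)\neq\psi(cb)$ for some $a,b\in\Sigma_i$, which gives $1-|\hat\mu_i(c)|^2\ge2\gamma^2(1-\cos(2\pi/m))\ge16\gamma^2/m^2$.

Source $i$ is {\it identifiable} if every invertible matrix $W'$ for which $W'X$ has independent components contains a unit multiple of $w_i$ as a row. The model is identifiable if all its sources are.

\begin{lm}[Identifiability]\label{ident}
Source $i$ is identifiable if and only if $\mu_i$ is aperiodic.
\end{lm}
Proof. See Appendix A.\hfill$\bsquare$\\

We turn to computation. All algorithms are randomized and succeed with probability at least $2/3$. The separation algorithms are given $\gamma$ and, where it appears, the bound $\delta$. They are not given the distributions $\mu_i$.

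\begin{tm}[Aperiodic support]\label{easy}
There is an algorithm that, in time polynomial in $d$ and $1/\gamma$, outputs one unit multiple of $w_i$ for each $i$ such that $\Sigma_i$ is aperiodic, and nothing else.
\end{tm}
Proof. See Section 4.\hfill$\bsquare$\\

In the problem ${\rm LPN}_F(k,\eta)$, we must find $s\in F^k$ from independent samples $(a,\ s\cdot a+\xi)$. Here $a$ is uniform on $F^k$, and the independent noise $\xi$ is $0$ with probability $1-\eta$ and uniform on $F$ otherwise. The {\it LPN assumption} says that for every fixed finite field and every fixed $0<\eta<1$, this cannot be done in time polynomial in $k$. In reductions, $\gamma$, $\eta$ and all source probabilities are given rational numbers.

\begin{tm}[Periodic support]\label{hard}
For each $\gamma$ there is $\kappa>0$ such that the following holds for large $d$. Let $\mu_1,\dots,\mu_d$ be given, and let $\Sigma_i$ be periodic. Then samples of ${\rm LPN}_F(\lfloor\kappa d\rfloor,\gamma)$ can be converted, in expected polynomial time per sample, into samples of (\ref{model}) with these sources and with $A$ uniform on $\GL_d(R)$. Any unit multiple of $w_i$ yields the secret $s$ in polynomial time.

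If $R$ is a field and every $\Sigma_j$ equals $R$, then a test that distinguishes samples of this model from uniform vectors with advantage $\alpha$ yields a test that distinguishes the LPN samples from uniform vectors with advantage $\alpha/d$.
\end{tm}
Proof. See Appendix B.\hfill$\bsquare$

\begin{tm}[Subexponential separation]\label{subexp}
Fix $\gamma,\delta>0$, and suppose that $\rho_i\ge\delta$ for all $i$. The model can be separated with time and sample size $2^{O(d/\log d)}$. For large $d$, it can also be separated from $d^2$ samples in time $2^{O(d/\log\log d)}$.
\end{tm}
Proof. See Appendix C.\hfill$\bsquare$\\

The reduction in Theorem~\ref{hard} changes the dimension only by a constant factor. Thus, an algorithm with time $2^{o(d/\log d)}$ for any one of the hard cases would solve LPN with constant noise in time $2^{o(k/\log k)}$. The next theorem shows that some hardness assumption on LPN is unavoidable.

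\begin{tm}[Equivalence with LPN]\label{equiv}
Let $R=F$ be a field. The following are equivalent.
\begin{enumerate}
\item[(a)] ${\rm LPN}_F(k,\eta)$ can be solved in time polynomial in $k$ and $1/(1-\eta)$.
\item[(b)] Models with identically distributed sources and $\rho_i\ge\delta$ can be separated in time polynomial in $d$, $1/\gamma$ and $1/\delta$.
\end{enumerate}
For fixed $\gamma$ and $\delta$, (a) also gives polynomial time separation when the sources have different distributions.
\end{tm}
Proof. See Appendix D.\hfill$\bsquare$\\

Now let all sources have one fixed distribution $\mu$, which may be degenerate. We call $\mu$ {\it easy} if the model is identifiable and can be separated in polynomial time. We call it {\it hard} if the model is identifiable and can be separated in time $2^{O(d/\log d)}$, and LPN over some finite field, with constant noise and dimension $\Omega(d)$, reduces to separating it. Under the LPN assumption, no distribution is both easy and hard.

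\begin{cor}\label{cormod}
Let $R=\Z_m$. If $\mu$ is periodic or is concentrated on one residue class modulo $p$, the model is not identifiable. Otherwise, $\mu$ is easy if its support is aperiodic, and hard if its support is periodic.
\end{cor}
Proof. If $\mu$ is concentrated on one class, then $zS_2$ is constant, so that $w_1$ may be replaced by $w_1+zw_2$. Otherwise, the sources are nondegenerate, and Lemma~\ref{ident} and Theorems~\ref{easy}--\ref{subexp} apply.\hfill$\bsquare$

\begin{cor}\label{corfield}
Let $R$ be a finite field. If the support of $\mu$ is not a coset of an additive subgroup, then $\mu$ is easy. If it is such a coset, then the model is not identifiable when $\mu$ is uniform on it, and $\mu$ is hard otherwise.
\end{cor}
Proof. See Appendix E.\hfill$\bsquare$

\begin{ex}[$m=2,3,8$]\rm
For $m=2$, every identifiable $\mu$ is hard. For $m=3$, distributions with two values are easy, and nonuniform distributions with three values are hard. In $\Z_8$, an aperiodic distribution with support $\{0,1,4,5\}$ is hard. Every distribution with the smaller support $\{0,1,4\}$, or the larger support $\{0,1,2,4,5\}$, is easy.
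\end{ex}

The restriction to prime powers matters, as the next example indicates.

\begin{ex}[$m=6$]\label{six}\rm
Let $\mu$ be uniform on $\{0,1,2\}\subset\Z_6$, a set with no period smaller than $6$. The values of $|\hat\mu(c)|$ for $c=1,\dots,5$ are $\frac23,0,\frac13,0,\frac23$. Hence the vectors $\pm w_i$ are determined as the maximizers of $|\varphi(u)|$ over $u\ne0$. The probabilities of a sum of $L$ sources lie within a factor $1\pm5(2/3)^L$ of $1/6$. Using such sums, with $L=O(\log d)$, as the blocks in Steps 2 and 3 of Appendix B, we see that a polynomial time separation algorithm would solve random linear equations modulo $6$ with noise $\mu$. We know no polynomial time algorithm for that problem, and closely related problems serve as cryptographic assumptions~\cite{BIPSW}.
\end{ex}

\section{Separation Algorithm}

This section proves Theorem~\ref{easy}. For $f:R^d\to\mathbb F_p$, let $\Delta_hf(x)=f(x+h)-f(x)$. Let ${\cal P}_D$ be the space of functions of {\it degree} at most $D$, i.e., those with $\Delta_{h_0}\cdots\Delta_{h_D}f=0$ for all $h_0,\dots,h_D$. Composition with an affine map does not increase the degree, $\Delta_h$ maps ${\cal P}_D$ to ${\cal P}_{D-1}$, and ${\cal P}_0$ consists of the constants.

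Figure 1 shows the algorithm. There $D=m-1$, and $t$ is the least integer with $q^t\ge2(qd)^D$. Step 1 learns the equations of the support of $X$. Steps 3 and 4 try to discard all equations except those of one source, and Step 5 reads off its row. The last steps remove false candidates.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{l}
\hline
input: samples $x^{(1)},\dots,x^{(N)}$ of $X$.\\
1. $V:=\{f\in{\cal P}_D: f \mbox{ vanishes on all the samples}\}$, ${\cal L}:=\emptyset$.\\
2. repeat $\lceil2m^t\ln(10d)\rceil$ times\\
3. \quad $H:=$ the $R$-span of $t$ independent uniform vectors in $R^d$.\\
4. \quad $Z:=$ the common zero set of the $H$-invariant members of $V$.\\
5. \quad ${\cal L}:={\cal L}\cup{\bf align}(Z)$.\\
6. end\\
7. delete each $u\in{\cal L}$ for which $\{u\cdot x^{(n)}:n\le N\}$ is periodic,\\
\quad\ and sort the others by increasing size of this set.\\
output: ${\bf scan}({\cal L})$.\\
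\hline
\end{tabular}
\end{center}
\caption{Separation of the sources with aperiodic support}
\end{figure}

\subsection{Finding a Source}

Write the additive group of $R^d$ as $\Z_{m_0}^{\,n}$, where $(m_0,n)=(m,d)$ for $\Z_m$, and $(m_0,n)=(p,\,d\log_pm)$ for a field. The first two lemmas are standard, and we include their proofs.

\begin{lm}\label{basis}
The functions $B_\nu(x)=\prod_j\binom{x_j}{\nu_j}\bmod p$ with $0\le\nu_j<m_0$ and $|\nu|=\sum_j\nu_j\le D$ form a basis of ${\cal P}_D$. In particular, $\dim{\cal P}_D\le(n+1)^D$, and every function of a single linear form $u\cdot x$ belongs to ${\cal P}_{m-1}$.
\end{lm}
Proof. Since $(1+y)^{m_0}=1+y^{m_0}$ in $\mathbb F_p[y]$, the functions $B_\nu$ are well defined on $\Z_{m_0}^n$. The difference $\Delta_j$ in the $j$th coordinate lowers $\nu_j$ by one, and gives zero if $\nu_j=0$. Hence the $m_0^n$ functions $B_\nu$ are dual to the functionals $f\mapsto\Delta^\nu f(0)$, and form a basis of all functions. Each $\Delta_h=\prod_j(1+\Delta_j)^{h_j}-1$ is a polynomial in the $\Delta_j$ without constant term. Thus $f\in{\cal P}_D$ if and only if all products of $D+1$ operators $\Delta_j$ annihilate $f$. This means that its coefficients with $|\nu|>D$ vanish. For $d=1$, we always have $|\nu|\le n(m_0-1)\le m-1$.\hfill$\bsquare$

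\begin{lm}\label{anti}
If $f\in{\cal P}_D$ does not vanish identically on $\prod_i\Sigma_i$, then $P(f(S)\ne0)\ge\gamma^D$.
\end{lm}
Proof. We use induction on the number of sources, the case of no sources being trivial. Write $S=(S',S_d)$ and $g_{ab}(x')=f(x',a)-f(x',b)$ for $a,b\in\Sigma_d$. If every $g_{ab}$ vanishes on $\prod_{i<d}\Sigma_i$, then $f(S)=f(S',a)$ for a fixed $a$, and the induction hypothesis applies. Otherwise $D\ge1$, and some $g_{ab}\in{\cal P}_{D-1}$ is nonzero at $S'$ with probability at least $\gamma^{D-1}$. In that event, $f(S',a)$ or $f(S',b)$ is nonzero, and $S_d$ takes the corresponding value with probability at least $\gamma$.\hfill$\bsquare$\\

We take $N=\lceil\gamma^{-D}(\dim{\cal P}_D\cdot\ln p+\ln10)\rceil$. By Lemma~\ref{anti} and a union bound over ${\cal P}_D$, with probability at least $0.9$,
\begin{equation}\label{V}
V=\{f\in{\cal P}_D: f\mbox{ vanishes on the support of }X\}\ .
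\end{equation}
We assume (\ref{V}) from now on. The next lemma is the key to the algorithm. Let $\be_l$ denote the $l$th standard basis vector.

\begin{lm}[Isolation]\label{isolate}
Let $\Sigma_1,\dots,\Sigma_k$ be nondegenerate supports and $D\ge0$. Let $H$ be a subgroup of $R^k$ whose projection to every set of at most $D$ coordinates is surjective. If $f:R^k\to\mathbb F_p$ has degree at most $D$, is invariant under $H$ and vanishes on $\prod_l\Sigma_l$, then $f=0$.
\end{lm}
Proof. We use induction on $D$, for all $k$ at once. If $D=0$ or $k=0$, then $f$ is constant and hence zero. Otherwise, fix $l$ and $a,b\in\Sigma_l$, and let $g=\Delta_{(a-b)\be_l}f$. This function has degree at most $D-1$ and is invariant under $H$.

The restriction of $g$ to $\{x_l=b\}$ vanishes on $\prod_{j\ne l}\Sigma_j$. It is invariant under $\{h\in H:h_l=0\}$, which projects onto every set of at most $D-1$ of the other coordinates. By induction, $g$ vanishes on $\{x_l=b\}$. Since $H$ projects onto coordinate $l$, the translates of this set by $H$ cover $R^k$. Thus $g=0$.

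Consequently, $f$ is invariant under all the vectors $(a-b)\be_l$. They generate $R^k$ by nondegeneracy, so $f$ is constant and hence zero.\hfill$\bsquare$\\

We say that $H$ {\it isolates} $i$ if the group $A^{-1}H$ is zero in coordinate $i$ and projects onto every set of at most $D$ other coordinates. The $t$ generators of $A^{-1}H$ are independent and uniform, so the first condition has probability $m^{-t}$. The second condition is independent of the first. It holds for a given set of $D'\le D$ coordinates if the corresponding $D'\times t$ matrix has rank $D'$ over $F$, because one of its maximal minors is then a unit. This fails with probability at most $q^{D-t}$, and there are at most $d^D$ sets. Therefore
\begin{equation}\label{iso}
P(H\mbox{ isolates }i)\ge m^{-t}/2\ .
\end{equation}

If $H$ isolates $i$, then the set in Step 4 is
\begin{equation}\label{Z}
Z=\{x: w_i\cdot x\in\Sigma_i\}\ .
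\end{equation}
Indeed, the indicator of $w_i\cdot x\notin\Sigma_i$ is an $H$-invariant member of $V$ by Lemma~\ref{basis}, which gives one inclusion. Conversely, let $f\in V$ be $H$-invariant, and let $a\in\Sigma_i$. Lemma~\ref{isolate} applies to the restriction of $s\mapsto f(As)$ to $\{s_i=a\}$. Hence $f$ vanishes wherever $w_i\cdot x=a$.

The procedure ${\bf align}(Z)$ does the following for each $j=1,\dots,d$. It sets $T=\{y\in R:y\be_j\in Z\}$ and $u_j=1$. For each $l\ne j$, it looks for $u_l\in R$ such that
\begin{equation}\label{shift}
y\be_j+y'\be_l\in Z\ \Longleftrightarrow\ y+u_ly'\in T\qquad(y,y'\in R).
\end{equation}
In other words, the rows of an $m\times m$ table must be shifts of $T$. If every $u_l$ exists and is unique, the vector $u$ is returned.

Suppose that (\ref{Z}) holds and that $\Sigma_i$ is aperiodic. Some entry $w_{ij}$ is a unit, because $A$ is invertible. For this $j$, the set $T=w_{ij}^{-1}\Sigma_i$ is aperiodic, and $u_l=w_{ij}^{-1}w_{il}$ satisfies (\ref{shift}). A second solution $u_l'$ would make $T$ invariant under $(u_l-u'_l)R\supseteq J$, which is impossible. Thus $w_{ij}^{-1}w_i$ is returned. By (\ref{iso}), with probability at least $0.9$, the list $\cal L$ contains a unit multiple of $w_i$ for every $i$ with aperiodic $\Sigma_i$.

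\subsection{Selecting the Rows}

The procedure ${\bf scan}$ goes through an ordered list, and keeps $u$ if $\bar u$ is not in the $F$-span of the reductions of the vectors kept so far. For $u=\sum_lc_lw_l$, let $I(u)=\{l:c_l\mbox{ is a unit}\}$. We call $u$ {\it mixed} if at least two of the $c_l$ are nonzero.

\begin{lm}\label{scan}
Let $I\subseteq\{1,\dots,d\}$. Suppose that a list contains a unit multiple of $w_i$ for every $i\in I$, and that $I(u)\subseteq I$ for all its members. Suppose also that each mixed member $u$ is preceded by a unit multiple of $w_i$ for every $i\in I(u)$. Then ${\bf scan}$ keeps one unit multiple of each $w_i$, $i\in I$, and nothing else.
\end{lm}
Proof. We have $\bar u=\sum_{i\in I(u)}\bar c_i\bar w_i$. The reduction of every vector already examined lies in the current span, so a mixed vector is rejected. A nonunit multiple of a row has reduction zero and is also rejected. The claim follows because $\bar w_1,\dots,\bar w_d$ are linearly independent.\hfill$\bsquare$\\

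We verify the hypotheses for $I=\{i:\Sigma_i\mbox{ is aperiodic}\}$. The indicator of $u\cdot x=a$ belongs to ${\cal P}_D$. Hence, by (\ref{V}), the set computed in Step 7 is the true support of $u\cdot X$. In particular, the multiples of $w_i$, $i\in I$, are not deleted. For $i\in I(u)$, this support is
\[
c_i\Sigma_i+B,\qquad B=\sum_{l\ne i}c_l\Sigma_l\ .
\]
It is periodic if $\Sigma_i$ is, so every $u$ that survives Step 7 has $I(u)\subseteq I$.

Let such a $u$ be mixed, let $i\in I(u)$, and choose $l\ne i$ with $c_l\ne0$. If $|c_i\Sigma_i+B|=|\Sigma_i|$, then all the translates $c_i\Sigma_i+b$, $b\in B$, coincide. Then $c_i\Sigma_i$ is invariant under the group generated by $c_l(\Sigma_l-\Sigma_l)$, which is $c_lR\supseteq J$. This contradicts $i\in I$. Hence $|c_i\Sigma_i+B|>|\Sigma_i|$, and the multiple of $w_i$ precedes $u$. By Lemma~\ref{scan}, the output is correct with probability at least $0.8$.

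\subsection{Computational Complexity}

We have $\dim{\cal P}_D=O(d^{m-1})$ and $N=O((d/\gamma)^{m-1})$. Step 1 solves a linear system of this size. The coefficients $\Delta^\nu f(0)$ of a function in ${\cal P}_D$ are computed from its values at the points with $\sum_jx_j\le D$. Thus translation by a given vector is a computable linear map on ${\cal P}_D$, and the $H$-invariant members of $V$ are the solutions of another linear system. We never list $Z$, but test membership by evaluating a basis of these solutions. The procedure ${\bf align}$ makes $O(d^2)$ such tests. Finally,
\[
m^t=(q^t)^{\log_qm}=O\big(d^{(m-1)\log_qm}\big)\ .
\]
The total time is polynomial in $d$ and $1/\gamma$, which proves Theorem~\ref{easy}.\hfill$\bsquare$

\section{Application to Causal Structure Discovery}

Consider the linear acyclic model $X=BX+S$ over $R$, where $B$ is strictly triangular in an unknown order of the variables and the noises $S_i$ are independent and nondegenerate. It has the form (\ref{model}) with $A^{-1}=I-B$.

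As in the real case~\cite{Shimizu}, separation determines $B$. Among the rows not yet assigned to a variable, we choose one with exactly one nonzero entry on the variables not yet assigned. Such a row exists by acyclicity, and this entry must be its diagonal entry. We assign the row to that variable, scale the entry to $1$, and repeat.

Hence the graph and its coefficients can be found in polynomial time when all the noises have aperiodic support, with no bound on the number of parents. They can be found in time $2^{O(d/\log d)}$ under the assumptions of Theorem~\ref{subexp}. Conversely, the vector $X^\circ$ in Appendix B follows such a model, with a known order. Thus a single sink whose noise has periodic support makes finding the coefficients LPN-hard.

\section{Discussion and Conclusion}

For nondegenerate sources over a finite field or a prime power modulus, the period of the distribution decides whether a source can be identified. Under the LPN assumption, the period of the support decides whether it can be found in polynomial time. For fixed $\gamma$ and $\delta$, exhaustive search over the $m^d$ linear forms is never necessary.

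The results are asymptotic, and we report no experiments. The exponent in Theorem~\ref{easy} grows with $m$. Its algorithm also relies on exact zeros in the source distributions. This cannot be avoided under the LPN assumption, since giving any fixed positive probability to the missing values leads to the case of Theorem~\ref{hard}.

Moduli with two different prime factors remain open. Example~\ref{six} suggests that a classification for them will need hardness assumptions other than LPN.

\appendix

\section{Proof of Lemma~\ref{ident}}

Suppose that $\mu_i$ is periodic, and take $j\ne i$. Given the other sources, $S_i+zS_j$ has distribution $\mu_i$. Replacing $w_i$ by $w_i+zw_j$ therefore preserves independence and invertibility, and leaves no unit multiple of $w_i$ among the rows.

Suppose that $\rho_i>0$, and let $w'_1,\dots,w'_d$ be the rows of an invertible $W'$ such that $W'X$ has independent components. Choose a unit multiple $u$ of $w_i$ with $|\varphi(u)|=\rho_i$, and write $u=\sum_jv_j$ with $v_j=c'_jw'_j$. A sum of nonunits is a nonunit, so $i\in I(v_j)$ for some $j$. For this $j$, (\ref{prod}) gives $|\varphi(v_j)|\le\rho_i$. By independence,
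\[
\rho_i=\prod_l|\varphi(v_l)|\le\rho_i\prod_{l\ne j}|\varphi(v_l)|\ .
\]
Since $|\varphi(v)|<1$ for $v\ne0$, we have $v_l=0$ for $l\ne j$. Thus $u=c'_jw'_j$, and $c'_j$ is a unit because $\bar u\ne0$.\hfill$\bsquare$

\section{Proof of Theorem~\ref{hard}}

We may assume $i=d$. Write $S'=(S_1,\dots,S_{d-1})$.

\medskip\noindent{\it Step 1: a nearly uniform linear image of the sources.}
Let
\[
k_0=\lceil\log_qd\rceil,\qquad L=\lceil2\beta^{-1}\ln(2dq^{k_0})\rceil .
\]
Consider a block $S_b$ of $L$ sources and a uniform matrix $C_b\in F^{k_0\times L}$. For $v\in F^{k_0}\setminus\{0\}$, the entries of $v^\top C_b$ are independent, and each is nonzero with probability at least $1/2$. By (\ref{prod}),
\begin{equation}\label{hash}
\Ex_{C_b}\sum_{v\ne0}\big|\Ex\,\psi(z\,v^\top C_b\bar S_b)\big|\le q^{k_0}(1-\beta/2)^L\le\frac1{2d}\ .
\end{equation}
By Markov's inequality and Fourier inversion, at least half of the matrices satisfy
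\[
|q^{k_0}P(C_b\bar S_b=a)-1|\le1/d\qquad(a\in F^{k_0}).
\]
Dynamic programming over the $q^{k_0}\le qd$ possible partial sums computes these probabilities. It also samples $S_b$ given $C_b\bar S_b=a$. In particular, we find such a matrix in expected polynomial time.

We do this for $\lfloor(d-1)/L\rfloor$ disjoint blocks, and let $C$ be the resulting block diagonal matrix, with zero columns for the unused sources. It has $k=k_0\lfloor(d-1)/L\rfloor$ rows. Since $L=O(k_0/\beta)$, we have $k\ge\kappa d$ for some $\kappa>0$ and all large $d$. Moreover,
\begin{equation}\label{flat}
0<q^kP(C\bar S'=a)\le(1+1/d)^d<3\qquad(a\in F^k),
\end{equation}
so $C$ has rank $k$. An LPN instance of smaller dimension is padded to dimension $k$ with uniform coordinates on which the secret is zero.

\medskip\noindent{\it Step 2: the first $d-1$ sources.}
Given an LPN sample $(a,y)$ with $y=s\cdot a+\xi$, we accept it with probability $q^kP(C\bar S'=a)/3$. The overall acceptance probability is $1/3$, and an accepted $a$ has the distribution of $C\bar S'$. We then draw $S'$ from its conditional distribution given $C\bar S'=a$. The vector $S'$ has exactly the required product distribution, it is independent of $\xi$, and
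\[
y=(C^\top s)\cdot\bar S'+\xi\ .
\]

\noindent{\it Step 3: the last source.}
Let $U$ be the uniform distribution on $J$, and put $\eta=\gamma\le1/2$. The variable $z\xi$ has distribution $\zeta=(1-\eta)\delta_0+\eta U$, where $\delta_0$ is the point mass at $0$. Define
\[
\nu=\frac{\mu_d-\eta\,\mu_d*U}{1-\eta}\ .
\]
Because $\Sigma_d$ is periodic, $\mu_d*U$ vanishes outside $\Sigma_d$. On $\Sigma_d$, we have $\mu_d\ge\eta$. Thus $\nu$ is a probability distribution. Since $\nu*U=\mu_d*U$, it satisfies $\nu*\zeta=\mu_d$.

We draw an independent $\xi'$ from $\nu$, and form $X^\circ=(S',\ zy+\xi')$. Its last coordinate is $v\cdot S'+S_d$, where $v=zC^\top s$, and $S_d=z\xi+\xi'$ has distribution $\mu_d$ and is independent of $S'$. Hence $X^\circ=A^\circ S$, and the last row of $(A^\circ)^{-1}$ is $(-v,1)$.

We output $X=MX^\circ$, using one uniform $M\in\GL_d(R)$ for all samples. Then $A=MA^\circ$ is uniform, and $w_dM=(-v,1)$. A unit multiple of $w_d$ gives $v$, hence $C^\top s$, and hence $s$.

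\medskip\noindent{\it Step 4: indistinguishability.}
Let $R$ be a field and let all supports be $R$, so that $\gamma\le1/q$. Let ${\cal H}_j$ be the model with uniform $A$ in which the first $j$ sources are replaced by uniform ones. Then ${\cal H}_0$ is the given model, and ${\cal H}_d$ produces independent uniform vectors. Apply Steps 1--3 to ${\cal H}_{j-1}$, with source $j$ in the role of source $d$. LPN samples are mapped to ${\cal H}_{j-1}$, and uniform pairs $(a,y)$ are mapped to ${\cal H}_j$. Choosing $j$ uniformly from $\{1,\dots,d\}$ and running the test gives advantage $\alpha/d$.\hfill$\bsquare$

\section{Proof of Theorem~\ref{subexp}}

\noindent{\it Selection from a list.}
It suffices to find a list that contains a unit multiple of every $w_i$. Given such a list, we close it under multiplication by units. By Hoeffding's inequality, $O(d/(\beta\delta)^2)$ samples estimate $\varphi(u)$ within $\beta\delta/3$ for all $u\in R^d$, with probability at least $0.99$. We sort the list by decreasing estimate of $|\varphi(u)|$. If $u$ is mixed and $i\in I(u)$, then (\ref{prod}) gives
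\[
|\varphi(u)|\le(1-\beta)\rho_i\le\rho_i-\beta\delta\ .
\]
Thus a unit multiple of $w_i$ precedes $u$, and Lemma~\ref{scan} applies with $I=\{1,\dots,d\}$.

We call a distribution {\it flat} if each of its probabilities is between $1/2$ and $3/2$ times the uniform one. By Fourier inversion, $Y$ is flat if $\sum_{u\ne0}|\varphi_Y(u)|\le1/2$.

\begin{lm}\label{bkw}
Let $Y$ be flat on $R^d$, let $1\le a\le d$ be an integer, and let $0<\tau\le1/2$. From independent copies of $Y$, we can compute, with probability at least $0.9$, a list containing every $u$ with $|\varphi_Y(u)|\ge\tau$. The time is $(d\,2^{d/a}\tau^{-a2^a})^{O(1)}$.
\end{lm}
Proof. Split the coordinates into $a$ blocks, each with at most $Q=m^{\lceil d/a\rceil}$ possible values. We first show how to eliminate a block.

Write $Y=(Y_1,Y_2)$ and $u=(u_1,u_2)$, where $Y_1$ is the block. Let $Y_2'$ be a conditionally independent copy of $Y_2$ given $Y_1$, and put $Y^*=Y_2-Y'_2$. By Jensen's inequality,
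\[
\varphi_{Y^*}(u_2)=\Ex\big|\Ex[\psi(u\cdot Y)\mid Y_1]\big|^2\ge|\varphi_Y(u)|^2\ .
\]
Also,
\[
P(Y^*=x)=\sum_b\sum_yP(Y=(b,y+x))\,P(Y_2=y\mid Y_1=b)\ .
\]
Each inner sum is an average of probabilities of $Y$, so $Y^*$ is flat on the remaining coordinates.

From $4N$ copies of $Y$, we produce $N$ copies of $Y^*$ as follows. Pair each of the first $N$ copies with the next unused copy among the others that has the same value of $Y_1$, and subtract. With an unlimited supply of partners, the differences would be exactly independent copies of $Y^*$. Each value of $Y_1$ has a probability $\pi\ge1/(2Q)$. By Chernoff bounds, except with probability $2Qe^{-N/(12Q)}$, every value occurs at most $2N\pi$ times among the first $N$ copies and at least $2N\pi$ times among the next $3N$. In that case, the supply suffices.

For each block, we eliminate the other $a-1$ blocks in turn. This gives a flat vector on that block. If $|\varphi_Y(u)|\ge\tau$, its Fourier coefficient at the restriction of $u$ has modulus at least $\tau'=\tau^{2^a}$. We estimate all its coefficients within $\tau'/4$, and keep the frequencies whose estimates have modulus at least $3\tau'/4$. By Parseval's identity and flatness, the squared moduli sum to at most $3/2$. Hence at most $6/\tau'^2$ frequencies are kept.

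We output all concatenations of kept frequencies, of which there are at most $(6/\tau'^2)^a$. In total, $O(a4^aQ\log(aQ)/\tau'^2)$ copies of $Y$ make the failure probability at most $0.1$.\hfill$\bsquare$

\medskip\noindent{\it The first bound.}
We may assume $\delta\le1/2$. Let $Y$ be the sum of $T=\lceil\beta^{-1}\ln(4md)\rceil$ independent copies of $X$. By (\ref{prod}),
\begin{equation}\label{l1}
\sum_u|\varphi_Y(u)|=\prod_i\sum_c|\hat\mu_i(c)|^T\le\Big(1+\frac1{4d}\Big)^d<\frac32\ ,
\end{equation}
so $Y$ is flat. Some unit multiple $u$ of each $w_i$ has $|\varphi_Y(u)|\ge\tau=\delta^T=d^{-O(1)}$. We apply Lemma~\ref{bkw} with $a=\lceil\frac12\log_2d\rceil$. Since $\tau^{-a2^a}=2^{O(\sqrt d\log^2d)}$, the time is $2^{O(d/\log d)}$.

\medskip\noindent{\it The second bound.}
Let $\tilde\varphi$ be the empirical characteristic function of $d^2$ samples. With probability at least $0.99$, we have $\max_u|\tilde\varphi(u)-\varphi(u)|\le\epsilon$ for some $\epsilon=\Theta(d^{-1/2})$. Fix such samples, and let $Y$ be the sum of $T$ draws from them with replacement. Then $\varphi_Y=\tilde\varphi^{\,T}$, and we can generate as many copies of $Y$ as we need.

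By (\ref{prod}), a vector $u=\sum_ic_iw_i$ with $|\varphi(u)|>\epsilon$ has $O(\log d)$ nonzero coefficients. There are $2^{O(\log^2d)}$ such vectors. For large $d$, therefore,
\[
\sum_{u\ne0}|\tilde\varphi(u)|^T\le2^{O(\log^2d)}(1-\beta/2)^T+m^d(2\epsilon)^T\ .
\]
This is at most $1/2$ for a suitable $T=\Theta(d/\log d)$. We apply Lemma~\ref{bkw} with $\tau=(\delta/2)^T$ and $a=\lceil\frac12\log_2\log_2d\rceil$. Since $a2^aT=O(d\log\log d/\sqrt{\log d})$, the time is $2^{O(d/\log\log d)}$. The selection step uses $\tilde\varphi$ and needs no further samples.\hfill$\bsquare$

\section{Proof of Theorem~\ref{equiv}}

\noindent(b)$\Rightarrow$(a). By adding noise if necessary, we may assume $\eta\ge1/2$. Let all sources have the distribution of the LPN noise. We can take $\gamma=1/(2q)$, and we have $\rho_i=1-\eta$. Appendix B, with $\nu=\delta_0$ in Step 3, reduces ${\rm LPN}_F(k,\eta)$ to separating this model with $d=O(k)$.

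\medskip\noindent(a)$\Rightarrow$(b). By the selection step of Appendix C, it suffices to list a nonzero multiple of every $w_i$. Let $\rho\in[\delta,1-\beta]$ be the common value of the $\rho_i$, and let $T$ be the least integer with $\rho^{2T}\le1/(4qd)$. Then $1\le T\le\lceil\beta^{-1}\ln(4qd)\rceil$, so the algorithm can try all possible values of $T$. Define
\[
Y=\lambda\sum_{j=1}^T\big(X^{(2j-1)}-X^{(2j)}\big),
\]
where the $X^{(j)}$ are independent copies of $X$, and $\lambda$ is an independent uniform nonzero scalar. Then $\varphi_Y(u)=\Ex_\lambda|\varphi(\lambda u)|^{2T}$, and $\sum_u\varphi_Y(u)<3/2$ as in (\ref{l1}). For $c\ne0$, the number $\varphi_Y(cw_i)=\theta$ does not depend on $c$, and
\[
\theta\ge\rho^{2T}/q\ge\theta_0:=\delta^2/(4q^2d)\ .
\]
Thus $w_i\cdot Y$ has the distribution of LPN noise with $\eta=1-\theta$.

Let $N$ be a polynomial bound on the time of the solver for ${\rm LPN}_F(d-1,1-\theta_0)$. Choose $t$ with $100N\le q^t<100qN$. Let $H$ be spanned by $t$ uniform vectors, and let $Y^H$ be $Y$ plus an independent uniform element of $H$. Its Fourier coefficients equal those of $Y$ on $H^\perp$, and vanish elsewhere.

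We have $w_i\in H^\perp$ with probability $q^{-t}$. Given this event, each $u\notin Fw_i$ belongs to $H^\perp$ with probability $q^{-t}$. By Markov's inequality, with probability at least $q^{-t}/2$,
\[
w_i\in H^\perp\quad\mbox{and}\quad\sum_{u\in H^\perp\setminus Fw_i}\varphi_Y(u)\le3q^{-t}\ .
\]
In that case, $Y^H$ is within total variation distance $2q^{-t}$ of the vector $Y^*$ whose Fourier coefficients agree with those of $Y$ on $Fw_i$ and vanish elsewhere. This vector is uniform given $w_i\cdot Y^*$, and $w_i\cdot Y^*$ has the distribution of $w_i\cdot Y$. If $w_{ij}\ne0$, then $Y^*$ is an LPN sample with label $Y^*_j$, secret $(-w_{il}/w_{ij})_{l\ne j}$, and $\eta=1-\theta$.

To adjust the noise, we keep each label with probability $\omega$ and otherwise replace it by a uniform element. This changes $\theta$ to $\theta\omega$. Some multiple $\omega\in[0,1]$ of $1/(100N)$ satisfies $|\theta\omega-\theta_0|\le1/(100N)$. We try all such multiples and all $j$, and stop the solver after $N$ steps. For the right choices, its input is within distance $0.03$ of the correct one, so it succeeds with probability at least $1/2$. Repeating with $O(q^t\log d)$ independent choices of $H$ gives the required list in polynomial time.

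For different distributions and fixed $\gamma,\delta$, the same proof applies with $T=\lceil\beta^{-1}\ln(4qd)\rceil$ and $\theta_0=\delta^{2T}/q=d^{-O(1)}$.\hfill$\bsquare$

\section{Proof of Corollary~\ref{corfield}}

Let $K$ be the additive group generated by the differences of the support of $\mu$, so that the support lies in a coset $x_0+K$. If $\mu$ is uniform on this coset, then $S_1+S_2$ is independent of $(S_2,\dots,S_d)$, and the model is not identifiable. We assume otherwise, so that $K\ne0$.

The set $E=\{c\in R:cK\subseteq K\}$ is a subfield of $R$, and $K$ is a vector space over it. By an $E$-linear bijection, we identify $K$ with an extension field $E'$ of $E$. For any point $s^0$ in the support of $S$, the components of $S-s^0$ are nondegenerate and nonuniform sources over $E'$. The differences of the support of $X$ generate the group $G=AK^d$, and
\begin{equation}\label{lattice}
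\{x\in R^d:Kx\subseteq G\}=AE^d\ .
\end{equation}

\noindent{\it Identifiability.}
Let $X=A'S'$ be another representation with independent components, and let $K_j$ be generated by the differences of the support of $S'_j$. Then $G=A'\prod_jK_j$. The set (\ref{lattice}) therefore equals $A'\prod_jE_j$, where $E_j=\{c:cK\subseteq K_j\}$ is a vector space over $E$. This set spans $R^d$ over $R$ and has dimension $d$ over $E$, so each $E_j$ has dimension one. After scaling the columns of $A'$, we have $E_j=E$, and hence $A'^{-1}A\in\GL_d(E)$. This matrix maps $S-s^0$ to a vector with independent components. By Lemma~\ref{ident} over $E'$, it is a permutation matrix up to scaling.

\medskip\noindent{\it Algorithms.}
Fix one sample $x^0=As^0$. A fresh difference $X-x^0$ lies outside any given proper subgroup of $G$ with probability at least $\gamma$. Indeed, the subgroup omits some vector $(a-b)A\be_i$ with $a,b$ in the support of $\mu$. Given the other sources, the values $S_i=a$ and $S_i=b$ cannot both put $X-x^0$ in the subgroup. Thus $O(d/\gamma)$ differences generate $G$ with probability at least $0.99$.

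We compute (\ref{lattice}) by linear algebra over $\mathbb F_p$, and take an $E$-basis of it as the columns of a matrix $A_1$. Then
\[
A_1^{-1}(X-x^0)=(A_1^{-1}A)(S-s^0)
\]
is a nondegenerate model over $E'$ whose mixing matrix lies in $\GL_d(E)$. Theorem~\ref{subexp} applies to it, and so does Theorem~\ref{easy} for all sources if the support of $\mu$ is not all of $x_0+K$. We scale one nonzero entry of each recovered row to $1$, so that the row lies in $E^d$. Multiplication by $A_1^{-1}$ then gives the rows $w_i$ up to scalars.

\medskip\noindent{\it Hardness.}
Let the support be $x_0+K$, let $\mu^\circ$ be the distribution of $S_1-x_0$, and let $b_1,\dots,b_n$ be an $E$-basis of $K$. From $n$ samples $(a_j,y_j)$ of ${\rm LPN}_E(k,\eta)$, form $(a,y)=\sum_jb_j(a_j,y_j)$. Then $a$ is uniform on $K^k$, and $y=s\cdot a+\xi$, where $\xi$ is independent of $a$. Its distribution $\zeta$ tends to $\delta_0$ as $\eta\to0$. Since $\mu^\circ$ is positive on $K$, for a small rational constant $\eta>0$ the convolution inverse of $\zeta$ exists and $\nu=\mu^\circ*\zeta^{-1}$ is a probability distribution.

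We run Steps 1--3 of Appendix B over $E'$ with this $\nu$, drawing the entries of each $C_b$ uniformly from $E$. An entry of $v^\top C_b$ is a nonzero $E$-linear function of one column. It is therefore still nonzero with probability at least $1/2$, and (\ref{hash}) remains valid. We obtain $X^\circ=A^\circ S^\circ$ with sources $\mu^\circ$ and $A^\circ\in\GL_d(E)$, and this identity also holds in $R^d$.

To obtain sources $\mu$, we add $x_0A^\circ(1,\dots,1)^\top$. Only the last coordinate of this vector is unknown, so we try all its $m$ values and check each resulting secret on fresh LPN samples. Multiplying by a uniform matrix in $\GL_d(R)$ completes the reduction.\hfill$\bsquare$

\end{document}
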